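\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\J}{\boldsymbol{j}}
\newcommand{\E}{\boldsymbol{e}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}

\title{Global numerical boundary control of the nonlinear coplanar kinetic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the boundary stabilization of nonlinear discrete-velocity models far from equilibrium. The models are discretized by upwind advection, under the CFL condition, and implicit collisions. For the two-dimensional coplanar (Broadwell) model, we prove that every strictly entropy-dissipative feedback with positive and bounded incoming densities drives \emph{every} positive initial state to equilibrium, exponentially fast in relative entropy. This holds for every mean free path and on grid domains of bounded perimeter, with constants independent of the data and the mesh. After a time logarithmic in the initial entropy, the numerical solution is also bounded independently of the data and the mesh, and it decays exponentially in $\ell^2$. The proof rests on a Lyapunov function whose weights depend on the solution. For general binary-collision models without static particles, in any dimension, we prove two weaker large-data results: a mesh-uniform bound on the time integral of the squared Hellinger distance to equilibrium, and exponential decay with a logarithmic loss in the rate.
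\end{abstract}

\noindent\textbf{Keywords: Nonlinear discrete-velocity models, Global boundary stabilization, Relative entropy, Semi-implicit schemes.}

\section{Introduction}

This paper takes up two questions left open by Yang and Yong \cite{YYnum}. They proved that an upwind splitting scheme for \emph{linearized} multi-dimensional (multi-D) discrete-velocity models on a cube is stabilized by boundary feedback, uniformly in the mesh. They asked whether this extends to the semi-linear models and to general domains. We address both questions with no restriction on the size of the initial data. Let us first recall what is known.

The boundary control of one-dimensional hyperbolic systems is well developed \cite{BC,Li}, and discrete Lyapunov functions for their upwind schemes were constructed in \cite{BH,GS}. In several dimensions, weighted $L^2$ Lyapunov functions were used for linear systems in \cite{HT,YYrelax} and for linearized discrete-velocity models in \cite{YY,YYnum}. For nonlinear multi-D systems, Yang \cite{Yang} recently proved exponential stabilization for small data in $H^s$, $s>d/2+1$, when the boundary is non-characteristic. All these multi-D results are linear or local.

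Large data raise a difficulty that is present even without control. The collision term is quadratic, and there is neither a maximum principle nor velocity averaging. Global bounded solutions are available in one dimension \cite{Tartar,Bony,HaT} and for small data \cite{Bony2}; see the survey \cite{PI}. For the planar Broadwell model, Arkeryd and Nouri \cite{AN} constructed stationary solutions with large boundary data. For its evolution problem, Bressan and Fonte \cite{BF} excluded self-similar blow-up and described a possible blow-up scenario of another kind. Toshpulatov \cite{Tosh} proved large-data exponential decay for Carleman-type models on the torus. Those models obey a maximum principle, and the constants there depend on the supremum of the data. A nonlinear entropy method for a finite volume scheme for a kinetic reaction system appears in \cite{BLR}.

The semi-implicit scheme of \cite{YYnum}, applied to the nonlinear equations, has global positive solutions for all positive data. It therefore makes sense to ask for global stabilization that is uniform in the mesh. Let $f^e$ be a positive uniform steady state, $H$ the entropy relative to $f^e$, and $\sigma>0$ the scaled mean free path. Consider any feedback, local or not, whose incoming densities are positive and which returns at most a fixed fraction $\theta<1$ of the outgoing entropy flux. Under the CFL condition we prove the following.
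\begin{itemize}
\item For the coplanar model, if the incoming densities and the perimeter of the grid domain are bounded, then for all positive data
$$
H(f^n)\le C\exp\Bigl(-\frac{c\,\sigma}{1+\sigma}\,t_n\Bigr)H(f^0).
$$
Here $C,c>0$ are independent of the data, the mesh and $\sigma$ (Theorem \ref{T1}).
\item Under the same assumptions, once $t_n\ge C_\sigma\log(2+H(f^0))$, one has $f^n\le C_\sigma$ and exponential decay in $\ell^2$. The constant $C_\sigma$ is independent of the data and the mesh (Theorem \ref{T2}).
\item For every binary-collision model without static particles, in any dimension, the time integral of $\|\sqrt{f^n}-\sqrt{f^e}\|_{\ell^2}^2$ is at most $C(1+1/\sigma)H(f^0)$, uniformly in the mesh. The entropy decays exponentially, with a loss in the rate that is logarithmic in the mesh size and in $H(f^0)$ (Theorem \ref{T3}).
\end{itemize}
We know of no earlier large-data stabilization theorem, discrete or continuous, for a multi-D discrete Boltzmann equation with binary collisions.

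The obstacle is as follows. If the weights of \cite{YY,YYnum} are attached to the entropy, advection produces a damping of size $f\log f$, while collisions produce an error that is quadratic in $f$. We add a second weight $e^{-b_k}$, where $b_k$ measures the amount of gas that has crossed the path of a $k$-particle at right angles. This weight produces a \emph{quadratic} damping, which together with the entropy production absorbs the error. Conservation of mass along moving diagonals makes $b_k$ bounded, after an initial layer, independently of the data.

Several ingredients have predecessors. The diagonal conservation laws, and their use to bound integrals along characteristics, are found in \cite{BF}. The weight $e^{-b_k}$ is related to the one-dimensional interaction functionals of Bony \cite{Bony}, see also \cite{HaT}. The multiplier $v\cdot x$ is classical in kinetic theory \cite{LP}, and its use for boundary control comes from \cite{YY}. Estimating a collision term by the entropy production is a standard device \cite{BGL}. What is new here is their combination in inequality \eqref{P3}, a jointly convex Lyapunov density that survives numerical diffusion, and the passage from entropy decay to a uniform maximum bound.

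Section \ref{S2} describes the models and proves the pointwise inequalities for one collision. Section \ref{S3} contains the schemes and the three theorems. In Section \ref{S4} we give examples of control laws and a consequence for the continuous problem. The last section records what remains open.

\section{Nonlinear discrete-velocity models}\label{S2}

Let $v_1,\dots,v_K\in\mathbb R^d$. After rescaling time we assume $\max_k|v_k|_1=1$, where $|\cdot|_1$ is the sum of the moduli of the components. A collision is a quadruple $\gamma=(\gamma_1,\dots,\gamma_4)$ of indices with $v_{\gamma_1}+v_{\gamma_2}=v_{\gamma_3}+v_{\gamma_4}$. Put $s=(1,1,-1,-1)$. Given finitely many collisions with rates $\kappa_\gamma>0$, the densities $f_k>0$ satisfy
\begin{equation}\label{model}
\partial_tf_k+v_k\cdot\nabla f_k=\frac1\sigma Q_k(f),\qquad
Q_k(f)=\sum_\gamma\kappa_\gamma(f_{\gamma_3}f_{\gamma_4}-f_{\gamma_1}f_{\gamma_2})\sum_{a=1}^4s_a\delta_{k\gamma_a}.
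\end{equation}
The \emph{coplanar model} \cite[(4.1)]{YYnum} is the case
\begin{equation}\label{coplanar}
v_1=-v_2=(1,0),\qquad v_3=-v_4=(0,1),\qquad Q_k(f)=s_k(f_3f_4-f_1f_2).
\end{equation}

Fix a positive constant vector $f^e$ with $Q(f^e)=0$. Taking the scalar product with $\log f^e$ shows that $f^e_{\gamma_1}f^e_{\gamma_2}=f^e_{\gamma_3}f^e_{\gamma_4}$ for every collision. We write
$$
F_k=f_k/f_k^e,\qquad F_\gamma=(F_{\gamma_1},\dots,F_{\gamma_4}),\qquad\omega_\gamma=\kappa_\gamma f^e_{\gamma_1}f^e_{\gamma_2}.
$$
For $z\in(0,\infty)^4$ set
$$
q(z)=z_3z_4-z_1z_2,\qquad D(z)=q(z)\log\frac{z_3z_4}{z_1z_2}\ge0 .
$$

We use three convex functions of $z>0$:
$$
h(z)=z\log z-z+1,\qquad\psi(z)=2h\Bigl(\frac{1+z}2\Bigr),\qquad\chi(z)=z-1-2\log\frac{1+z}2 .
$$
They vanish at $z=1$, and
$$
h'(z)=\log z,\qquad\psi'(z)=\log\frac{1+z}2,\qquad\chi'(z)=\frac{z-1}{z+1}=1-\frac2{1+z}.
$$
The following inequalities hold:
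\begin{equation}\label{elem}
\frac{(z-1)^2}{2\max\{1,z\}}\le h\le(z-1)^2,\qquad
\frac{(z-1)^2}{4(1+z)}\le\chi\le\frac{(z-1)^2}{1+z},\qquad
\chi\le h,\qquad\frac h4\le\psi\le h .
\end{equation}
The bounds for $h$ follow from $h''=1/z$ and $\log z\le z-1$, and those for $\chi$ follow by integrating $\chi'$. Next, $\chi''\le h''$ and $\psi''\le h''$. Finally, $\psi''\ge h''/2$ for $z\ge1$, while $\psi\ge(z-1)^2/4$ for $z\le1$.

The next lemma replaces the structural stability condition of the linear theory.

\begin{lemma}\label{L1}
Let $z\in(0,\infty)^4$, and let $y\in[0,1]^4$ satisfy $\sum_as_ay_a=0$. Put $q=q(z)$, $D=D(z)$ and
$$
X=\sum_a\chi(z_a),\qquad X^\perp=\bigl(\chi(z_1)+\chi(z_2)\bigr)(z_3+z_4)+\bigl(\chi(z_3)+\chi(z_4)\bigr)(z_1+z_2).
$$
Then, with an absolute constant $C$,
\begin{align}
q\sum_as_ay_a\chi'(z_a)&\le C\bigl(D+\sqrt{DX}\bigr),\label{P1}\\
q\sum_as_ay_a\chi'(z_a)&\le CX,\label{P2}\\
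|q|\Bigl(\Bigl|\sum_as_ay_a\psi'(z_a)\Bigr|+\sum_a|\chi'(z_a)|\Bigr)&\le C\Bigl(D+\sqrt{D(X+X^\perp)}\Bigr).\label{P3}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar z=\max_az_a$ and $\underline z=\min_az_a$. Let $G_-\le G_+$ be the two numbers $z_1z_2$ and $z_3z_4$. Then $G_-\le\bar z\,\underline z$. Since $\log(G_+/G_-)\ge|q|/G_+$, we have
\begin{equation}\label{qD}
q^2\le DG_+=D(G_-+|q|),\qquad\text{hence}\qquad|q|\le D+\sqrt{DG_-}.
\end{equation}
Suppose $\bar z\le2$. Then $|q|\le2\sqrt D$, and each of $|q|$, $|\chi'(z_a)|$, $|\psi'(z_a)|$ is at most $C\max_a|z_a-1|\le C\sqrt X$. This gives all three claims. From now on $\bar z>2$, so that $\bar z\le C\chi(\bar z)\le CX$.

\textbf{For \eqref{P1} and \eqref{P2}:} The condition on $y$ gives
$$
\sum_as_ay_a\chi'(z_a)=-2\sum_a\frac{s_ay_a}{1+z_a}.
$$
This has modulus at most $8/(1+\underline z)$. By \eqref{qD}, the left side of \eqref{P1} is therefore at most $8(D+\sqrt{D\bar z})$. If $q\ge0$, it is also at most
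$$
2z_3z_4\Bigl(\frac1{1+z_3}+\frac1{1+z_4}\Bigr)\le4\bar z ,
$$
and the case $q<0$ is symmetric.

\textbf{For \eqref{P3}:} Let $\Lambda=\log(\bar z^2/G_-)$. Then $0\le\psi'(\bar z)-\psi'(z_a)\le\log(\bar z/\underline z)\le\Lambda$. We may subtract $\psi'(\bar z)$ from each $\psi'(z_a)$ in the sum, and $|\chi'|\le1$. So the left side of \eqref{P3} is at most $4|q|(1+\Lambda)$.

If $\log(G_+/G_-)\ge(1+\Lambda)/4$, then $|q|(1+\Lambda)\le4D$. Otherwise \eqref{qD} gives
$$
q^2(1+\Lambda)^2\le DG_-e^{(1+\Lambda)/4}(1+\Lambda)^2\le CDG_-e^{\Lambda/2}=CD\,\bar z\sqrt{G_-}.
$$
By symmetry let $\bar z=z_1$. Then $\bar z\sqrt{G_-}\le C\chi(z_1)\sqrt{z_3z_4}\le CX^\perp$, which proves \eqref{P3}.
\end{proof}

\section{Main results}\label{S3}

\subsection{Numerical schemes}

Let $N\ge2$, $\dx=1/N$, $x_{\J}=\J\dx$ and $t_n=n\dt$. The set of interior indices is an \emph{arbitrary} non-empty set $\cJ\subset\{1,\dots,N-1\}^d$. For a domain $\Omega\subset(0,1)^d$, one takes the indices with $x_{\J}\in\Omega$. Throughout we impose the CFL condition
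$$
0<\lambda:=\dt/\dx\le1 .
$$
Below, $\E$ runs over the $2d$ unit vectors of $\mathbb Z^d$. The upwind operator is
$$
(T_kw)_{\J}=w_{\J}+\lambda\sum_{\E}(v_k\cdot\E)_+\,(w_{\J-\E}-w_{\J}).
$$
By the CFL condition it is a convex combination of translations. The nonlinear form of the semi-implicit scheme of \cite{YYnum} reads, for $\J\in\cJ$,
\begin{align}
\tilde f^n_{k,\J}&=(T_kf_k^n)_{\J},\label{adv}\\
f^{n+1}_{\J}&=\tilde f^n_{\J}+\frac{\dt}\sigma Q(f^{n+1}_{\J}).\label{col}
\end{align}

The values $f^n_{k,\J}$ with $\J\notin\cJ$ that enter \eqref{adv} are the numerical incoming variables, and they are set by the control. The incoming and outgoing entropy fluxes are
$$
\cB_\mp^n=(\dx)^{d-1}\sum_{k,\E}(v_k\cdot\E)_+\sum_{\J\in\Gamma^\mp_{\E}}f_k^e\,h(F^n_{k,\J}),
$$
where $\Gamma^-_{\E}=\{\J\notin\cJ:\J+\E\in\cJ\}$ and $\Gamma^+_{\E}=\{\J\in\cJ:\J+\E\notin\cJ\}$.

\begin{assumption}\label{A1}
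The incoming variables are positive, and there is $\theta\in[0,1)$ such that $\cB^n_-\le\theta\,\cB^n_+$ for all $n$.
\end{assumption}

The control law may be nonlinear, non-local and time-dependent. The simplest example sets every incoming variable equal to $f_k^e$, and then $\theta=0$. Further examples are given in Section \ref{S4}.

For an array $w=(w_{k,\J})$ we write
$$
\langle w\rangle=(\dx)^d\sum_{\J\in\cJ}\sum_kf_k^e\,w_{k,\J},\qquad
\|w\|^2_{\ell^2}=(\dx)^d\sum_{\J\in\cJ}\sum_kw_{k,\J}^2 .
$$
The relative entropy is $H(f)=\langle h(F)\rangle$, and $H^n=H(f^n)$. We also use the fixed weights
$$
y_{k,\J}=\tfrac13(2-v_k\cdot x_{\J})\in[\tfrac13,1],\qquad\J\in\{0,\dots,N\}^d .
$$
They satisfy $\sum_as_ay_{\gamma_a,\J}=0$ for every collision.

\begin{lemma}\label{L2}
Let $f^0>0$ and let Assumption \ref{A1} hold. Then \eqref{adv}--\eqref{col} has a global positive solution. For the coplanar model, the positive solution of \eqref{col} is unique. Every positive solution satisfies
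\begin{align}
&H^{n+1}\le H(\tilde f^n)\le H^n+\dt(\cB_-^n-\cB_+^n)\le H^n,\qquad
\dt\sum_{r\ge n}\cB_-^r\le\frac\theta{1-\theta}H^n,\label{ent}\\
&\langle y\,\phi(\tilde F^n)\rangle\le\langle y\,\phi(F^n)\rangle-\frac{\dt}3\langle|v|^2\phi(F^n)\rangle+\dt\,\cB_-^n
\qquad\text{for }\phi=\psi,\chi .\label{wt}
\end{align}
Moreover, at each $\J\in\cJ$ and for any convex $C^1$ functions $\phi_1,\dots,\phi_K$,
\begin{equation}\label{cvx}
\sum_kf_k^e\bigl[\phi_k(F_k^{n+1})-\phi_k(\tilde F_k^n)\bigr]
\le\frac{\dt}\sigma\sum_\gamma\omega_\gamma\,q(F^{n+1}_\gamma)\sum_as_a\phi'_{\gamma_a}(F^{n+1}_{\gamma_a}).
\end{equation}
\end{lemma}

\begin{proof}
The step \eqref{adv} preserves positivity. Let $\tau=\dt/\sigma$ and $\tilde f>0$. Every negative term of $Q_k$ contains the factor $f_k$. So there is $\beta>0$ such that $Q(f)+\beta f\ge0$ on the simplex $\{f\ge0:\sum_kf_k=\sum_k\tilde f_k\}$. The map
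$$
f\mapsto\frac{\tilde f+\tau(Q(f)+\beta f)}{1+\tau\beta}
$$
sends this simplex into itself and has positive values. Brouwer's theorem gives a positive solution of \eqref{col}. For the coplanar model, $f-\tilde f$ must be a multiple of $s$, and the equation for this multiple is linear. Its solution is
\begin{equation}\label{expl}
f=\tilde f+\frac{\tau(\tilde f_3\tilde f_4-\tilde f_1\tilde f_2)}{1+\tau\sum_k\tilde f_k}\,s .
\end{equation}

By convexity, the left side of \eqref{cvx} is at most $\sum_k\phi_k'(F_k^{n+1})(f_k^{n+1}-\tilde f_k^n)$, which equals the right side. For $\phi_k=h$ the right side is $-\tau\sum_\gamma\omega_\gamma D(F_\gamma^{n+1})\le0$. Thus the collision step does not increase the entropy at any grid point.

Let $\phi$ be convex, $\phi_{\J}=\phi(F^n_{k,\J})$, and let $w\ge0$ be a weight. Jensen's inequality and a shift of indices give
$$
\sum_{\cJ}w_{\J}\bigl[\phi(\tilde F^n_{k,\J})-\phi_{\J}\bigr]\le\lambda\sum_{\E}(v_k\cdot\E)_+\Bigl[\sum_{\cJ}(w_{\J+\E}-w_{\J})\phi_{\J}+\sum_{\Gamma^-_{\E}}w_{\J+\E}\phi_{\J}-\sum_{\Gamma^+_{\E}}w_{\J+\E}\phi_{\J}\Bigr].
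$$
The choice $w=1$, $\phi=h$ proves the first part of \eqref{ent}, and summation in time proves the second. The choice $w=y_k$ proves \eqref{wt}, because $0\le\phi\le h$ and
$$
\sum_{\E}(v_k\cdot\E)_+(y_{k,\J+\E}-y_{k,\J})=-\tfrac13|v_k|^2\dx .\qedhere
$$
\end{proof}

In what follows, a solution always means a positive solution.

\subsection{Global stabilization of the coplanar model}\label{S32}

In this subsection and the next we consider the model \eqref{coplanar}, for which $(T_kw)_{\J}=(1-\lambda)w_{\J}+\lambda w_{\J-v_k}$. Besides Assumption \ref{A1}, we impose the following.

\begin{assumption}\label{A2}
There are constants $\bar F\ge1$ and $P>0$ such that all incoming variables satisfy $F^n_{k,\J}\le\bar F$, and $\dx\sum_{\E}\#\Gamma^-_{\E}\le P$.
\end{assumption}

The first condition says that the actuators saturate. The second bounds the perimeter of the grid domain. It holds uniformly in $N$ for the grid points of any Lipschitz domain in $(0,1)^2$, convex or not. We put $\bar f=\bar F\max_kf_k^e$. In this subsection, $C$ and $c$ are positive constants that depend only on $f^e,\theta,\bar F$ and $P$.

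Write $k\perp l$ if $v_k\cdot v_l=0$. In this case $Q_k+Q_l=0$. For a fixed pair $k\perp l$, we label the diagonals of $\mathbb Z^2$ by $i(\J)=\J\cdot(v_k+v_l)$. The labels of the points of $\{0,\dots,N\}^2$ form a set $I$ of $2N+1$ consecutive integers. Define
$$
(\Pi w)(i)=\dx\sum_{i(\J)=i}w_{\J},\qquad(Tm)(i)=(1-\lambda)m(i)+\lambda m(i-1).
$$
Then $\Pi T_k=\Pi T_l=T\Pi$.

Let $\xi_r$ be the number of successes in the first $r$ of a sequence of independent trials with success probability $\lambda$. Then $T^rm(i)=\mathbb E\,m(i-\xi_r)$ and $(T_k^rw)_{\J}=\mathbb E\,w_{\J-\xi_rv_k}$. Since $r\lambda=Nt_r$ and $\mathbb Ee^{-\xi_r}\le e^{-r\lambda/2}$, we have
\begin{equation}\label{tail}
\mathbb P(\xi_r\le2N)\le e^{-N(t_r-4)/2}.
\end{equation}
Also $\lambda\sum_{r\ge0}\mathbb P(\xi_r=i)=1$ for each $i\ge0$, since this is the probability that $\xi$ jumps from $i$ to $i+1$ at some step. Hence, for $m\ge0$ supported in $I$,
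\begin{equation}\label{Tfacts}
\max_IT^rm\le e^{-N(t_r-4)/2}\max_Im,\qquad\lambda\sum_{r\ge0}T^rm\le\sum_im(i).
\end{equation}

The following lemma constructs the solution-dependent weights.

\begin{lemma}\label{L3}
Let $k\perp l$. For $n\ge n_1$, let $u^n,w^n,R^n\ge0$ be functions on $\mathbb Z^2$, supported in $\cJ$, such that
$$
u^{n+1}+w^{n+1}\le T_ku^n+T_lw^n+R^n .
$$
Define $m^{n_1}=\Pi(u^{n_1}+w^{n_1})$ and $m^{n+1}=Tm^n+\Pi R^n$. Then $\Pi(u^n+w^n)\le m^n$, and there are functions $b^n\ge0$ on $\mathbb Z^2$ with
\begin{equation}\label{b}
b^{n+1}_{\J}\ge(1-\lambda)b^n_{\J}+\lambda\,(b^n+\dx\,w^n)_{\J-v_k},\qquad
b^n_{\J}+\dx\,(u^n+w^n)_{\J}\le m^n(i(\J)).
\end{equation}
In particular,
\begin{equation}\label{path}
\dt\sum_{r=0}^{n-n_1}(T_k^rw^{n-r})_{\J}\le\max_Im^{n+1},\qquad\J\in\cJ .
\end{equation}
\end{lemma}

\begin{proof}
Put $\hat u^{n_1}=u^{n_1}$ and $\hat u^{n+1}=T_k\hat u^n+T_lw^n+R^n-w^{n+1}$. By induction, $\hat u^n$ has finite support, $\hat u^n\ge u^n$, and $\Pi(\hat u^n+w^n)=m^n$. Let $\boldsymbol p=v_l-v_k$, which is parallel to the diagonals, and set
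$$
b^n_{\J}=\dx\sum_{r\ge1}(\hat u^n+w^n)_{\J+r\boldsymbol p}.
$$
The second inequality in \eqref{b} is immediate. For the first one, a telescoping sum gives
\begin{align*}
(b^{n+1}-T_kb^n)_{\J}&\ge\dx\sum_{r\ge1}\bigl((T_l-T_k)w^n\bigr)_{\J+r\boldsymbol p}\\
&=\dt\sum_{r\ge1}\bigl(w^n_{\J-v_k+(r-1)\boldsymbol p}-w^n_{\J-v_k+r\boldsymbol p}\bigr)=\dt\,w^n_{\J-v_k}.
\end{align*}
Iterating this inequality shows that the left side of \eqref{path} is at most $b^{n+1}_{\J+v_k}$. Since $i(\J+v_k)\in I$, \eqref{path} follows.
\end{proof}

Because $Q_k+Q_l=0$, Lemma \ref{L3} applies with $n_1=0$, $u^n=f_k^n\one_{\cJ}$, $w^n=f_l^n\one_{\cJ}$ and
$$
R^n_{\J}=\lambda f^n_{k,\J-v_k}\one_{\{\J-v_k\notin\cJ\}}+\lambda f^n_{l,\J-v_l}\one_{\{\J-v_l\notin\cJ\}},\qquad\J\in\cJ .
$$
Denote the resulting functions by $m^n_{kl}$ and $b^n_{kl}$. They forget the size of the data after an initial layer, during which the entropy already decays.

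\begin{lemma}\label{L4}
There are a constant $A=A(f^e,\bar F,P)$ and an index $n_0$ with $t_{n_0}\le C\log(2+H^0)$ such that
$$
\max_Im^n_{kl}\le A\quad(n\ge n_0,\ k\perp l),\qquad\quad H^n\le Ce^{-t_n}H^0\quad(n\le n_0).
$$
\end{lemma}

\begin{proof}
Let $\rho_0=\langle F^0\rangle$ be the initial mass, so that $m^0_{kl}\le N\rho_0$. By Assumption \ref{A2}, $\Pi R^n\le\lambda\beta$ for a function $\beta\ge0$ that is independent of $n$, supported in $I$, and has sum at most $\bar fP$. Using \eqref{Tfacts}, $N\ge2$ and $N^2e^{-N}\le1$, we obtain for $t_n\ge6$
\begin{equation}\label{mass}
\max_Im^n_{kl}\le\bar fP+N\rho_0e^{-N(t_n-4)/2}\le\bar fP+\frac{\rho_0e^{6-t_n}}N .
\end{equation}
Put $\rho_*=e^2(1+\sum_kf_k^e)^2$. Let $n_0$ be the first $n$ such that $t_n\ge6$ and $\rho_0e^{6-t_n}\le\rho_*N$. The bound on $m_{kl}^n$ then holds with $A=\bar fP+\rho_*$.

Jensen's inequality gives $H^0\ge\rho_0\log\bigl(\rho_0/(e\sum_kf_k^e)\bigr)$. Therefore
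\begin{equation}\label{big}
\rho_0\ge\rho_*\quad\Longrightarrow\quad H^0\ge\tfrac12\rho_0\log\rho_0\ge\rho_0 .
\end{equation}
In particular $t_{n_0}\le7+\log_+(\rho_0/\rho_*)\le C\log(2+H^0)$.

Let $n<n_0$. If $t_n<6$, we use $H^n\le H^0$. Otherwise $\rho:=\rho_0e^{6-t_n}$ satisfies $\rho_*N<\rho\le\rho_0$. By \eqref{b} and \eqref{mass}, $f^n_{k,\J}\le N\bar fP+\rho\le C\rho$ on $\cJ$. Hence \eqref{big} gives
$$
H^n\le C\rho\log\rho\le Ce^{-t_n}\rho_0\log\rho_0\le Ce^{-t_n}H^0 .
$$
The case $n=n_0$ follows from $H^{n_0}\le H^{n_0-1}$.
\end{proof}

Set
$$
b^n_k=\sum_{l\perp k}b^n_{kl},\qquad f_k^{\perp,n}=\one_{\cJ}\sum_{l\perp k}f_l^n .
$$
For a parameter $\alpha\ge4$, we define the numerical Lyapunov function and its damping by
\begin{align*}
L^n&=\bigl\langle\alpha h(F^n)+y\,\psi(F^n)+e^{-b^n}\chi(F^n)\bigr\rangle,\\
S^n&=\bigl\langle\tfrac13\psi(F^n)+e^{-2A}f^{\perp,n}\chi(F^n)\bigr\rangle .
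\end{align*}
Let $\tilde L^n$ be the expression $L^n$ with $(F^n,b^n)$ replaced by $(\tilde F^n,b^{n+1})$. By \eqref{elem} and \eqref{ent},
\begin{equation}\label{equiv}
\alpha H^{n+1}\le\tilde L^n,\qquad L^n\le2\alpha H^n\le24\alpha S^n .
\end{equation}
We treat the advection step first.

\begin{lemma}\label{L5}
If $\alpha\ge\max\{4,2/(1-\theta)\}$ and $n\ge n_0$, then $\tilde L^n\le L^n-\dt\,S^n$.
\end{lemma}

\begin{proof}
Consider $\Phi(z,b)=\alpha h(z)+e^{-b}\chi(z)$ for $z>0$ and $b\ge0$. It is non-increasing in $b$. It is also jointly convex in $(z,b)$. Indeed, $\Phi_{zz}\ge\alpha/z$, and \eqref{elem} gives $z\chi'(z)^2\le4\chi(z)$, so that
$$
\Phi_{zz}\Phi_{bb}-\Phi_{zb}^2\ge e^{-b}\Bigl(\frac\alpha z\chi(z)-\chi'(z)^2\Bigr)\ge0 .
$$
Fix $k$ and write
$$
\Phi_{\J}=\Phi(F^n_{k,\J},b^n_{k,\J}),\qquad\Phi^+_{\J}=\Phi(F^n_{k,\J},b^n_{k,\J}+\dx\,f^{\perp,n}_{k,\J}).
$$
The same convex combination occurs in \eqref{adv} and in \eqref{b}. Monotonicity and joint convexity therefore give
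$$
\Phi(\tilde F^n_{k,\J},b^{n+1}_{k,\J})\le(1-\lambda)\Phi_{\J}+\lambda\Phi^+_{\J-v_k},\qquad\J\in\cJ .
$$
Summing over $\cJ$, we get
$$
\sum_{\cJ}\bigl[\Phi(\tilde F^n_{k,\J},b^{n+1}_{k,\J})-\Phi_{\J}\bigr]\le\lambda\sum_{\cJ}(\Phi^+_{\J}-\Phi_{\J})+\lambda\sum_{\Gamma^-_{v_k}}\Phi^+_{\J}-\lambda\sum_{\Gamma^+_{v_k}}\Phi^+_{\J}.
$$

\textbf{For the interior terms:} By \eqref{b} and Lemma \ref{L4}, $b^n_k+\dx\,f_k^{\perp,n}\le2A$ on $\cJ$. The mean value theorem gives
$$
\Phi^+_{\J}-\Phi_{\J}\le-e^{-2A}\dx\,f^{\perp,n}_{k,\J}\,\chi(F^n_{k,\J}).
$$

\textbf{For the boundary terms:} We have $\alpha h(F^n_{k,\J})\le\Phi^+_{\J}\le(\alpha+1)h(F^n_{k,\J})$.

Multiply by $(\dx)^2f_k^e$, sum over $k$, and add \eqref{wt} with $\phi=\psi$. The result is
$$
\tilde L^n\le L^n-\dt\,S^n+\dt\bigl[(\alpha+2)\cB^n_--\alpha\cB^n_+\bigr].
$$
The bracket is non-positive, because $(\alpha+2)\theta\le\alpha$.
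\end{proof}

The collision step gives back at most half of this damping.

\begin{lemma}\label{L6}
There is $C_0=C_0(f^e,\bar F,P)$ such that $\alpha\ge C_0(1+1/\sigma)$ implies
$$
L^{n+1}\le\tilde L^n+\frac{\dt}2S^{n+1}.
$$
\end{lemma}

\begin{proof}
Fix $\J\in\cJ$, and let $z=F^{n+1}_{\J}$, $D=D(z)$ and $\omega=f_1^ef_2^e$. Write $S^{n+1}=(\dx)^2\sum_{\J}S_{\J}$. Since $\chi\le4\psi$, the quantities in Lemma \ref{L1} satisfy $X+X^\perp\le CS_{\J}$. Apply \eqref{cvx} with
$$
\phi_k=\alpha h+y_{k,\J}\psi+e^{-b^{n+1}_{k,\J}}\chi .
$$
By \eqref{P3}, there is $C_1=C_1(f^e,A)$ such that the right side of \eqref{cvx} is at most
$$
\frac{\omega\dt}\sigma\Bigl(-\alpha D+C_1D+C_1\sqrt{DS_{\J}}\Bigr)\le\frac{\dt}2S_{\J}+\frac{\omega\dt}\sigma\Bigl(C_1+\frac{\omega C_1^2}{2\sigma}-\alpha\Bigr)D .
$$
The last term is non-positive for $\alpha\ge C_1+\omega C_1^2/(2\sigma)$. Summation over $\J$ completes the proof.
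\end{proof}

These lemmas yield the global stabilization theorem.

\begin{theorem}\label{T1}
Consider the scheme \eqref{adv}--\eqref{col} for the coplanar model, with $\dt\le\dx$ and any $\sigma>0$. Suppose that Assumptions \ref{A1} and \ref{A2} hold. Then, for every positive initial value,
$$
H(f^n)\le Ce^{-\nu t_n}H(f^0)\quad\text{for all }n\ge0,\qquad\nu=\frac{c\,\sigma}{1+\sigma},
$$
where $C,c>0$ depend only on $f^e,\theta,\bar F$ and $P$.
\end{theorem}

\begin{proof}
Take $\alpha=\max\{C_0,4,2/(1-\theta)\}(1+1/\sigma)$. For $n\ge n_0$, Lemmas \ref{L5} and \ref{L6} give
\begin{equation}\label{step}
\tilde L^{n+1}\le L^{n+1}-\dt\,S^{n+1}\le\tilde L^n-\frac{\dt}2S^{n+1}.
\end{equation}
By \eqref{equiv}, $24\alpha S^{n+1}\ge L^{n+1}\ge\tilde L^{n+1}$. With $\nu=1/(96\alpha)$, it follows that
$$
\tilde L^{n+1}\le\Bigl(1+\frac{\dt}{48\alpha}\Bigr)^{-1}\tilde L^n\le e^{-\nu\dt}\tilde L^n .
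$$
Since $\tilde L^{n_0}\le L^{n_0}\le2\alpha H^{n_0}$, we obtain from \eqref{equiv}
$$
H^{n+1}\le2e^{-\nu(t_n-t_{n_0})}H^{n_0},\qquad n\ge n_0 .
$$
Together with the entropy bound in Lemma \ref{L4} and $\nu\le1$, this proves the theorem.
\end{proof}

\begin{remark}
As $\sigma\to0$, the rate $\nu$ is of order $\sigma$. This is the order obtained in \cite[Theorem 3.8]{YYnum} for the linearized scheme. The time step is restricted neither by $\sigma$ nor by the size of the data.
\end{remark}

\subsection{A uniform maximum bound}

Small entropy does not prevent large values on small sets. We now show that such values disappear after a time independent of the mesh. We keep the assumptions of Theorem \ref{T1}, and constants may now depend on $\sigma$ as well.

Let $k'$ be the index with $v_{k'}=-v_k$. For $k\perp l$ we have
$$
Q_k=-Q_l=\omega(F_lF_{l'}-F_kF_{k'}),\qquad\omega=f_1^ef_2^e .
$$
Define the excess over the saturation level by
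$$
u_k^n=(f_k^n-\bar Ff_k^e)_+\one_{\cJ}.
$$
The incoming variables have no excess, so $(\tilde f_k^n-\bar Ff_k^e)_+\le T_ku_k^n$ on $\cJ$. By \eqref{col},
\begin{equation}\label{exc}
u_k^{n+1}\le T_ku_k^n+\frac{\dt}\sigma Q_k(f^{n+1})\one_{\{F_k^{n+1}>\bar F\}}\one_{\cJ}\qquad\text{on }\mathbb Z^2 .
\end{equation}
The point of the next lemma is that small entropy makes the excess small on \emph{every} diagonal, and not only on most of them.

\begin{lemma}\label{L7}
For each $\epsilon>0$ there is $n_2\ge n_0$, with $t_{n_2}\le C_\epsilon\log(2+H^0)$, such that
$$
\dt\sum_{r=0}^{n-n_2}(T_k^ru_l^{n-r})_{\J}\le\epsilon\qquad\text{for all }n\ge n_2,\ \J\in\cJ,\ k\perp l .
$$
\end{lemma}

\begin{proof}
Fix $k\perp l$. The index $n_1\ge n_0$ and the number $\delta\in(0,1]$ are chosen below.

\textbf{Step 1. The source of the excess.} If $F_k>\bar F\ge F_l$, then $Q_k\le\omega\bar F(F_{l'}-F_{k'})$. The same holds with $k$ and $l$ exchanged. In the remaining cases the collision terms in \eqref{exc} for $k$ and $l$ add up to zero. Thus Lemma \ref{L3} applies to $u_k^n$ and $u_l^n$, $n\ge n_1$, with
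$$
R^n=\frac{\omega\bar F\dt}\sigma\bigl(|F^{n+1}_{k'}-1|+|F^{n+1}_{l'}-1|\bigr)\one_{\cJ}.
$$
Let $m^n$ be the corresponding sequence. By Lemma \ref{L4}, $m^{n_1}\le A$.

Put $\eta^n_p=f_p^eh(F^n_p)\one_{\cJ}$ for $p=1,\dots,4$, and $a^n=\Pi(\eta^n_{k'}+\eta^n_{l'})$. The first inequality in \eqref{elem} implies $|z-1|\le\delta+4h(z)/\delta$. Hence
$$
\Pi R^n\le C\dt\,(\delta\one_I+\delta^{-1}a^{n+1}).
$$
For $t_n\ge t_{n_1}+4$, \eqref{Tfacts} now gives
\begin{equation}\label{msmall}
m^n\le Ae^{-(t_n-t_{n_1}-4)}+C_2(\delta+\delta^{-1}\zeta^n)\qquad\text{on }I .
\end{equation}
Here $\zeta^{n_1}=0$, $\zeta^{n+1}=T\zeta^n+\dt\,a^{n+1}$, and $C_2$ is independent of $\delta$ and $n_1$.

\textbf{Step 2. The entropy crossing a moving diagonal.} Let
$$
E^n(i)=(\dx)^2\sum_{i(\J)\ge i}\ \sum_{p=1}^4\eta^n_{p,\J}.
$$
Collisions do not increase $E^n(i)$. We apply Jensen's inequality to \eqref{adv}, noting that the species $k,l$ move towards larger labels and the species $k',l'$ towards smaller ones. This gives
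\begin{align*}
E^{n+1}(i)&\le(TE^n)(i)-\dt\bigl(a^n(i)+a^n(i-1)\bigr)+\dt\,\cB^n_-\\
&\le T(E^n-\dt\,a^n)(i)+\dt\,\cB_-^n .
\end{align*}
So $W^n=E^n-\dt\,a^n+\zeta^n$ satisfies $W^{n+1}\le TW^n+\dt\,\cB_-^n$ and $W^{n_1}\le H^{n_1}$. Moreover $\dt\,a^n\le\dx\,a^n\le E^n$. By \eqref{ent},
$$
\zeta^n\le W^n\le\frac{H^{n_1}}{1-\theta}.
$$

\textbf{Step 3. Choosing the parameters.} Take $\delta$ with $C_2\delta\le\epsilon/3$. Let $n_1\ge n_0$ be the first index with $H^{n_1}\le(1-\theta)\delta^2$. By Theorem \ref{T1} and Lemma \ref{L4}, $t_{n_1}\le C_\epsilon\log(2+H^0)$. Let $n_2$ be the first index with $t_{n_2}\ge t_{n_1}+4+\log_+(3A/\epsilon)$. These choices can be made the same for all pairs $k\perp l$. By \eqref{msmall}, $\max_Im^n\le\epsilon$ for $n\ge n_2$, and the lemma follows from \eqref{path}.
\end{proof}

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1}, there is a constant $C_\sigma$, depending only on $f^e,\theta,\bar F,P$ and $\sigma$, with the following property. For every positive initial value and all $t_n\ge C_\sigma\log(2+H(f^0))$,
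$$
\max_{k,\ \J\in\cJ}f^n_{k,\J}\le C_\sigma,\qquad
\|f^n-f^e\|_{\ell^2}\le C_\sigma e^{-\nu t_n/2}\|f^0-f^e\|_{\ell^2}.
$$
\end{theorem}

\begin{proof}
Take $n_2$ from Lemma \ref{L7} with $\epsilon=\sigma/2$. By \eqref{b} and Lemma \ref{L4}, we have the crude bound $u_k^n\le NA$ for $n\ge n_0$.

\textbf{Step 1. Summation along numerical characteristics.} Let $k\perp l$. On $\cJ$,
$$
Q_k\le f_lf_{l'}\le\bar ff_l+f_lu_{l'}\le\bar ff_k^\perp+u_lu_{l'} .
$$
Choose $r_0$ with $6\le t_{r_0}\le7$. For $t_n\ge t_{n_2}+7$, iterating \eqref{exc} gives
$$
u_k^n\le T_k^{r_0}u_k^{n-r_0}+\frac{\dt}\sigma\sum_{r=0}^{r_0-1}T_k^r\bigl(\bar ff_k^{\perp,n-r}+u_l^{n-r}u_{l'}^{n-r}\bigr).
$$
On $\cJ$, the first term is at most $NAe^{-N}\le A$ by \eqref{tail}. The terms containing $f_k^\perp$ contribute at most $2\bar fA/\sigma$, by \eqref{path} and Lemma \ref{L4}. Hence
\begin{equation}\label{duh}
u^n_{k,\J}\le C+\frac{\dt}\sigma\sum_{r=0}^{r_0-1}\mathbb E\,\bigl(u_l^{n-r}u_{l'}^{n-r}\bigr)_{\J-\xi_rv_k},\qquad\J\in\cJ .
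\end{equation}

\textbf{Step 2. Contraction near a moving diagonal.} Let $\{k,l\}=\{1,3\}$. Put $\pi(n,\J)=t_n-(j_1+j_2)\dx$, so that $t_n-2\le\pi(n,\J)\le t_n$ on $\cJ$. Define
$$
Z(p)=\sup\bigl\{\max(u^n_{1,\J},u^n_{3,\J}):\ \J\in\cJ,\ \pi(n,\J)\ge p\bigr\}.
$$
Then $Z(p)\le NA$ for $p\ge t_{n_2}$. Let $p\ge p_0:=t_{n_2}+7$, and let $\J\in\cJ$ with $\pi(n,\J)\ge p$. For $k=1$ and for $k=3$,
$$
\pi(n-r,\J-\xi_rv_k)=\pi(n,\J)+(\xi_r-r\lambda)\dx .
$$
Chernoff's bound states that $\mathbb P(\xi_r<r\lambda-x)\le e^{-x^2/(2r\lambda)}$ for $x>0$ and $r\ge1$. We take $x=N^{2/3}$ and use $r\lambda\le7N$. Outside an event of probability at most $e^{-N^{1/3}/14}$, the factor $u_l^{n-r}$ in \eqref{duh} is then at most $Z(p-N^{-1/3})$. The remaining factor $u_{l'}^{n-r}$ is summed by Lemma \ref{L7}, since $k\perp l'$. On the exceptional event we use the crude bound for both factors. Altogether,
$$
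Z(p)\le C+\tfrac12Z(p-N^{-1/3})+\frac7\sigma N^2A^2e^{-N^{1/3}/14}\le C_3+\tfrac12Z(p-N^{-1/3})
$$
for $p\ge p_0$, with $C_3$ independent of $N$. We apply this $\lfloor N^{1/3}\rfloor$ times, starting from $p_0+1$:
$$
Z(p_0+1)\le2C_3+2^{-\lfloor N^{1/3}\rfloor}NA\le C .
$$
Thus $u_1^n,u_3^n\le C$ for $t_n\ge t_{n_2}+10$. The reflection $\J\mapsto(N,N)-\J$ exchanges the species $1,3$ with $2,4$, and so gives the same bound for $u_2^n,u_4^n$. This proves the maximum bound.

\textbf{Step 3. Decay in $\ell^2$.} By the maximum bound and \eqref{elem}, $\|f^n-f^e\|^2_{\ell^2}\le CH^n$ for these $n$. Also $H^0\le C\|f^0-f^e\|^2_{\ell^2}$ by \eqref{elem}. Theorem \ref{T1} completes the proof.
\end{proof}

\subsection{General discrete-velocity models}

A general model has no conservation laws along lines, so the weights $b_k$ are not available. Inequalities \eqref{P1} and \eqref{P2} do not need them. They control the Hellinger distance
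$$
\mathrm d(f)=\|\sqrt f-\sqrt{f^e}\|_{\ell^2},
$$
for which \eqref{elem} gives $\frac14\mathrm d(f)^2\le\langle\chi(F)\rangle\le2\,\mathrm d(f)^2$.

\begin{theorem}\label{T3}
Consider the scheme \eqref{adv}--\eqref{col} for any model \eqref{model} with $v_k\ne0$ for all $k$, on any set $\cJ$, with $\dt\le\dx$. Let Assumption \ref{A1} hold. There are positive constants $C,c,\sigma_0$, depending only on the model, $f^e$ and $\theta$, such that every positive solution satisfies
\begin{align}
&\dt\sum_{n\ge0}\mathrm d(f^n)^2\le C\Bigl(1+\frac1\sigma\Bigr)H(f^0),\label{G1}\\
&H(f^n)\le C\exp\Bigl(-\frac{c\,\sigma}{1+\sigma}\,\frac{t_n}{\log\bigl(N(2+H(f^0))\bigr)}\Bigr)H(f^0).\label{G2}
\end{align}
If in addition $\sigma\ge\sigma_0$ and the incoming variables are equal to $f^e$, then
\begin{equation}\label{G3}
\mathrm d(f^n)\le Ce^{-ct_n}\mathrm d(f^0).
\end{equation}
\end{theorem}

\begin{proof}
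In this proof let
$$
L^n=\langle\alpha h(F^n)+y\,\chi(F^n)\rangle,\qquad S^n=\tfrac13\langle|v|^2\chi(F^n)\rangle ,
$$
and let $\tilde L^n$ be the value of the first expression at $\tilde F^n$. Since no velocity vanishes, $S^n$ is comparable to $\mathrm d(f^n)^2$.

\textbf{Step 1. The time-integrated bound.} For $\alpha\ge1/(1-\theta)$, \eqref{ent} and \eqref{wt} give $\tilde L^n\le L^n-\dt\,S^n$. Apply \eqref{cvx} with $\phi_k=\alpha h+y_{k,\J}\chi$, and use \eqref{P1} for each collision. Young's inequality, as in Lemma \ref{L6}, gives $L^{n+1}\le\tilde L^n+\frac{\dt}2S^{n+1}$ for $\alpha=C(1+1/\sigma)$. Hence \eqref{step} holds for all $n\ge0$, and
$$
\dt\sum_{n\ge0}S^n\le\dt\,S^0+2\tilde L^0\le2L^0\le4\alpha H^0 .
$$
This is \eqref{G1}.

\textbf{Step 2. Decay of the entropy.} From $(\dx)^df_k^eh(F^n_{k,\J})\le H^0$ we get $F^n_{k,\J}\le C(1+N^dH^0)$. Also $h(z)\le12\chi(z)\log(e+z)$, by \eqref{elem} for $z\le2$, and by \eqref{elem} and $h\le(z-1)\log z$ for $z\ge2$. Therefore
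$$
\tilde L^{n+1}\le L^{n+1}\le C\alpha\log\bigl(N(2+H^0)\bigr)S^{n+1}.
$$
We insert this in \eqref{step}, iterate, and use $\alpha H^{n+1}\le\tilde L^n$ and $\tilde L^0\le2\alpha H^0$. This gives \eqref{G2}.

\textbf{Step 3. Large mean free path.} Now $\cB_-^n=0$, and we take $\alpha=0$. Then $cL^n\le S^n\le L^n$, and $\tilde L^n\le L^n-\dt\,S^n$ by \eqref{wt}. By \eqref{cvx} and \eqref{P2},
$$
L^{n+1}\le\tilde L^n+\frac{C\dt}\sigma S^{n+1}\le\tilde L^n+\frac{\dt}2S^{n+1}\qquad\text{for }\sigma\ge\sigma_0:=2C .
$$
So \eqref{step} holds again, and $\tilde L^n$ decays at a fixed exponential rate. The last display also gives $L^{n+1}\le2\tilde L^n$, which proves \eqref{G3}.
\end{proof}

\section{Applications to the coplanar model on the square}\label{S4}

In this section $\cJ=\{1,\dots,N-1\}^2$, so that one may take $P=4$.

\subsection{Numerical boundary conditions}

We adapt the non-local control laws of \cite[(4.4)--(4.6)]{YYnum}. On the left, right and top edges, the incoming variables are set to their equilibrium values. On the bottom edge, the linear law with gains $g_1,g_2$ reads, in our variables,
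\begin{equation}\label{law}
F^n_{3,(j,0)}=1+\frac{g_1f_2^e}{f_3^e}\bigl(F^n_{2,(1,j)}-1\bigr)+\frac{g_2f_4^e}{f_3^e}\bigl(F^n_{4,(j,1)}-1\bigr),\qquad1\le j\le N-1 .
\end{equation}
For large data its right side is unbounded and may be negative. Each of the following two saturated versions agrees with \eqref{law} near equilibrium and satisfies Assumptions \ref{A1} and \ref{A2}. Theorems \ref{T1} and \ref{T2} therefore apply to both.

\textbf{Law I: Saturated actuators.} Let $g_1,g_2\in[0,1)$ and $g_1f_2^e+g_2f_4^e\le f_3^e$. Replace the right side of \eqref{law} by its minimum with a number $\bar F>1$, which may be arbitrarily large. The right side of \eqref{law} is a convex combination of $1$, $F_2$ and $F_4$, and truncation at $\bar F$ does not increase $h$. Hence $F_3>0$ and
$$
f_3^eh(F_3)\le g_1f_2^eh(F_2)+g_2f_4^eh(F_4).
$$
So Assumption \ref{A1} holds with $\theta=\max\{g_1,g_2\}$.

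\textbf{Law II: Saturated sensors.} Let $g_1,g_2$ have any signs, with
$$
\theta_0:=\frac{g_1^2f_2^e+g_2^2f_4^e}{f_3^e}<1 .
$$
In \eqref{law}, replace $F_2-1$ and $F_4-1$ by their projections $w_2,w_4$ onto $[-\delta,\delta]$. Then $F_3=1+O(\delta)$, and the Cauchy--Schwarz inequality gives
$$
f_3^e(F_3-1)^2\le\theta_0(f_2^ew_2^2+f_4^ew_4^2).
$$
We have $h(1+w)=\frac12w^2(1+O(w))$ and $h(1+w_k)\le h(F_k)$. For small $\delta>0$, Assumption \ref{A1} therefore holds with $\theta=\theta_0(1+O(\delta))<1$. The choice of $\delta$ depends only on the gains and on $f^e$.

\subsection{The continuous problem}

The estimates are uniform in the mesh, so they pass to solutions of the differential equations. Let $\mathcal H(f)=\sum_k\int_{(0,1)^2}f_k^eh(F_k)\,dx$.

\begin{corollary}\label{C1}
Let $f$ be positive and continuous on $[0,t^*)\times[0,1]^2$, where $0<t^*\le\infty$. Suppose that $f$ solves the coplanar model along characteristics and that its incoming variables are equal to $f^e$. Then
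$$
\mathcal H(f(t))\le Ce^{-\nu t}\mathcal H(f(0))\qquad\text{for }0\le t<t^*,
$$
and $\max_{k,x}f_k(t,x)\le C_\sigma$ whenever $C_\sigma\log(2+\mathcal H(f(0)))<t<t^*$. The constants are those of Theorems \ref{T1} and \ref{T2}. In particular, $f$ cannot blow up later than the time $C_\sigma\log(2+\mathcal H(f(0)))$.
\end{corollary}

\begin{proof}
Run the scheme with $\lambda=1$, $f^0_{\J}=f(0,x_{\J})$ and incoming variables $f^e$. The advection step is then exact. On bounded sets of non-negative vectors, the map \eqref{expl} equals $\tilde f+\frac{\dt}\sigma Q(\tilde f)+O(\dt^2)$ and has Lipschitz constant $1+O(\dt)$ in the maximum norm.

Fix $t'<t^*$. By uniform continuity, the grid values of $f$ satisfy the scheme on $[0,t']$ up to an error $o(\dt)$ per step. As long as the numerical solution stays within distance $1$ of these values, the discrete Gronwall inequality bounds this distance by $o(1)$. By induction on $n$, for large $N$ this bound holds on all of $[0,t']$. So the numerical solutions converge uniformly to $f$ there, and their entropies converge as Riemann sums. We let $N\to\infty$ in Theorems \ref{T1} and \ref{T2}.
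\end{proof}

\section{Concluding remarks}

We have shown that bounded, strictly entropy-dissipative boundary feedback stabilizes the semi-implicit scheme for the nonlinear coplanar model from every positive initial state. The result holds for every mean free path and on grid domains of bounded perimeter, with constants independent of the data and the mesh. For this model, it answers both questions raised at the end of \cite{YYnum}, with general domains represented by their grid points.

Two problems are not settled here. First, for general models and small $\sigma$, our only estimate that is fully uniform in the mesh is the time-integrated bound \eqref{G1}. We do not know whether the logarithm in \eqref{G2} can be removed, even for the three-dimensional Broadwell model. Second, Corollary \ref{C1} is an a priori estimate. We do not prove that continuous solutions with large data exist up to the time given there, or that limits of the numerical solutions solve \eqref{model} beyond a possible singularity. Theorems \ref{T1} and \ref{T2} hold whether or not such singularities form.

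\end{document}
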